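# The Max Cost of Truthful Two-Facility Location with Candidate Locations in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the truthful placement of two facilities at distinct candidate locations in a general metric space. Positions are private, approval preferences are public, and an agent pays her total distance from the facilities she approves. For the max cost, Kanellopoulos and Voudouris showed that the best approximation ratio of universally strategyproof mechanisms lies between $15/4$ and $19/5$. We first prove that $19/5$ is optimal among lotteries over *serial* strategyproof mechanisms, which locate one facility without consulting the agents who do not approve it. We then construct a non-serial universally strategyproof mechanism with ratio at most $3.751$. This determines the optimal ratio to within $0.001$, though not exactly. Finally, we give a truthful-in-expectation mechanism with ratio below $3.374$, so the two notions of randomized truthfulness have different optimal ratios in this problem.

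## 1 Introduction

In truthful facility location, a planner chooses sites using positions that only the agents know. The planner wants a nearly optimal outcome, and no agent should gain by lying. The problem has been a central example of approximate mechanism design without money since the work of Procaccia and Tennenholtz [12].

We consider two facilities that must occupy different members of a finite candidate set. Each agent approves one or both, and the objective is the largest individual cost. With a single facility, following a fixed agent gives ratio $3$ in every metric space. With two facilities, the agents being followed may want the same site, and this conflict is the source of the additional loss.

Kanellopoulos and Voudouris [8] proved that the optimal deterministic ratio in general metric spaces is $5$, and that the optimal universally strategyproof ratio is in $[15/4,19/5]$. They list this interval as one of their two main remaining gaps. They also ask what truthfulness in expectation can achieve. We address both questions for the max cost.

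### 1.1 Our Contribution

Table 1 summarizes the results. All of them concern the max cost in general metric spaces.

- **Serial mechanisms.** The $19/5$ mechanism of [8] is a lottery over serial strategyproof mechanisms. No such lottery does better (Theorem 3.1).
- **Universally strategyproof mechanisms.** Without the serial restriction, the ratio drops to $3.751$ (Theorem 3.7). Hence the lower bound of [8] cannot be raised by more than $0.001$.
- **Truthful-in-expectation mechanisms.** We obtain ratio $3+2\eta<3.374$, where $\eta\in(0,1)$ solves $\eta(1+\ln(1/\eta))=1/2$ (Theorem 4.2). No universally strategyproof mechanism achieves this. We do not prove a matching lower bound.

| Class of mechanisms | Known from [8] | Including this paper |
|---|---|---|
| Lotteries over serial strategyproof mechanisms | $[3.75,\,3.8]$ | $3.8$ |
| Universally strategyproof | $[3.75,\,3.8]$ | $[3.75,\,3.751]$ |
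| Truthful in expectation | $\le 3.8$ | $<3.374$ |

*Table 1: Bounds on the optimal approximation ratio.*

In [8], the facility placed first sometimes *guards* its site: it forbids a ring of locations around the site and leaves a nearby fallback open. Guarding helps when the two sides want the same site and can hurt otherwise. In a serial mechanism at most one side guards, so the two possible harms add up. We assign priority separately at each location. Both sides may then guard at once, and the max cost counts only the larger harm. The main difficulty is to keep the two displaced facilities apart.

### 1.2 Related Work

The model was studied on the line by Kanellopoulos, Voudouris and Zhang [9]. Candidate locations were considered earlier by Feldman, Fiat and Golomb [4] for the social cost, and by Tang et al. [14] for both the social and the max cost. Hastings and Ivkov [7] study the limits of randomization for the max cost in the classical facility location problem. With one agent per facility, our model is a small metric assignment problem. Truthful mechanisms for its sum objective are studied by Caragiannis et al. [2] and Charikar et al. [3].

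The closest work is [8]. Fixed representatives, guarding and the randomization of the guard's radius all come from there, and our lower bound adapts its cluster construction. Describing mechanisms by option sets is standard [1], and location-specific priority is in the spirit of Pápai's hierarchical exchange rules [11]. Section 4 uses the construction of proper scoring rules from tangent lines [13]. There, an unattractive outcome replaces a payment, as in money burning [6].

## 2 Preliminaries

An instance consists of a metric space $(X,d)$, a finite set $C\subseteq X$ of at least two candidate locations, and agents with private positions in $X$. The public set $N_j$ contains the agents who approve facility $F_j$, and every agent is in $N_1\cup N_2$. A solution is a pair $(w_1,w_2)$ of distinct candidates. Agent $i$ pays $\sum_{j:\,i\in N_j}d(i,w_j)$. The *max cost* $\mathrm{MC}$ is the largest payment. We write $(o_1,o_2)$ for an optimal solution and $\mathrm{OPT}$ for its max cost. The approximation ratio is the supremum of $\mathbb E[\mathrm{MC}]/\mathrm{OPT}$ over instances.

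A deterministic mechanism is *strategyproof* if no agent can lower her cost by misreporting her position. It is *serial* if, for each fixed metric space, candidate set and approval profile, the location of some facility is independent of the reports of the agents who do not approve it. A randomized mechanism is *universally strategyproof* if it is a report-independent lottery over strategyproof mechanisms. It is *truthful in expectation* if no agent can lower her expected cost by misreporting.

We use three known results.

1. If some agent approves both facilities, or only one facility is approved, then the deterministic strategyproof mechanism Fixed-Dictator has ratio at most $3$ [8, Section 4.3].
2. Every universally strategyproof mechanism has ratio at least $15/4$. A lottery over serial strategyproof mechanisms, Guarded-Fixed-Dictator, has ratio at most $19/5$ [8, Section 4.3].
3. Suppose $N_1\cap N_2=\varnothing$ and every strict ranking of $C$ is induced by some point. Fix a strategyproof mechanism and the reports of $N_{3-j}$, and let the agents of $N_j$ range over points that induce strict rankings. If the resulting range of $F_j$ has at least three locations, then some agent of $N_j$, the *dictator*, always gets her favourite location in that range. This follows from Gibbard's theorem [5]; see [8, Section 4.1].

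Our mechanisms run Fixed-Dictator on the instances covered by the first result. From now on, $N_1$ and $N_2$ are therefore disjoint and non-empty. We call them *groups*.

Fix a representative $i_j\in N_j$, independently of the reports. She ranks the candidates by distance, with ties broken by a fixed order. Let $t_j$ and $s_j$ be her first and second choices, and put
$$f_j(c)=\max_{i\in N_j}d(i,c),\qquad m_j=\min_{c\in C}f_j(c).$$
Then $\mathrm{MC}=\max\{f_1(w_1),f_2(w_2)\}$ and $d(i_j,t_j)\le m_j\le \mathrm{OPT}$. Any two agents of $N_j$ are within distance $2m_j$, so
$$f_j(c)\le 2m_j+d(i_j,c)\le 3m_j+d(t_j,c).\tag{1}$$
We write $[x]_+=\max\{x,0\}$.

## 3 Universally Strategyproof Mechanisms

### 3.1 A Lower Bound for Serial Mechanisms

**Theorem 3.1.** *On general metric spaces, every report-independent lottery over serial strategyproof mechanisms has max cost ratio at least $19/5$.*

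*Proof.* Consider such a lottery with ratio at most $4$. Fix an integer $K\ge2$ and a number $\Lambda\ge 6$, to be chosen large in terms of $K$.

*The metric space.* There are $K$ clusters $C_h=\{q_h,b_{h1},\dots,b_{hK}\}$ and three auxiliary candidates. Distinct candidates in one cluster are at distance $2$. Candidates in different clusters are at distance $6$ if both are of type $b$, and at distance $4$ otherwise. Each auxiliary candidate is at distance $\Lambda$ from every other candidate.

We specify a position by its vector $g$ of distances to $C$. Vectors satisfying
$$|g(c)-g(c')|\le d(c,c')\le g(c)+g(c')$$
can be added as points, with the supremum distance between them. We use the following vectors.

- $a_h$ equals $1$ on $C_h$, equals $5$ on the other clusters, and equals $\Lambda$ on auxiliary candidates.
- $u_h$ equals $1$ at $q_h$, equals $3$ at all other cluster locations, and equals $\Lambda$ on auxiliary candidates.
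- $\ell_c=1+d(c,\cdot)$, for each $c\in C$.

To break ties, replace each $g$ by $(1-\varepsilon)g+\varepsilon\Lambda+\theta$ for an injective $\theta:C\to[0,\varepsilon]$. This preserves the inequalities above. Choose the tie-breaking so that $a_h$ ranks $q_h$ first, and $u_h$ prefers the other clusters to $C_h\setminus\{q_h\}$. Add vectors $\Lambda+\theta$ to realize all strict rankings. We let $\varepsilon\to0$ after fixing $K$ and $\Lambda$, and omit the vanishing errors.

*The profiles.* Each group has $K$ agents.

- In $L(h,i,e)$, agent $e$ is at $\ell_{b_{hi}}$ and the others are at $a_h$. The group's cost is $1$ at $b_{hi}$ and at least $3$ elsewhere. It is at least $7$ at auxiliary candidates and at type-$b$ locations outside $C_h$.
- In $H(h,e)$, agent $e$ is at $\ell_{q_h}$ and the others are at $u_h$. The group's cost is $1$ at $q_h$ and $5$ on the other clusters.

*Dictatorships.* Give one group any of these profiles, and put the other group at $\ell_z$ for an auxiliary $z$. Then $\mathrm{OPT}=1$, and the max cost is at least $\Lambda$ unless $z$ is in the range of the second group's facility. So $z$ is missing from that range with probability $O(1/\Lambda)$. For large $\Lambda$, a union bound shows that, with probability at least $1-1/K$, all these ranges contain all three auxiliary candidates and hence have dictators. Also, with probability $1$, the sampled mechanism is optimal on the finitely many instances with $\mathrm{OPT}=0$.

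Fix a mechanism with both properties. Say that $F_1$ ignores group 2; the other case is symmetric. If group 1 is located at a candidate $c$, then $F_1$ is placed at $c$. By strategyproofness, it stays there as these agents move one by one to a point that ranks $c$ first. Thus the range of $F_1$ is $C$, and $F_1$ is placed at the first choice of one fixed dictator.

*The distribution.* Choose all indices uniformly and independently, except that $h'\ne h$. Use the instances
$$\big(L(h,i,e),H(h,e')\big),\qquad \big(H(h,e'),L(h,i,e)\big),\qquad \big(L(h,i,e),L(h',i',e')\big)$$
with probabilities $2/5$, $2/5$ and $1/5$. Each has $\mathrm{OPT}=1$.

Let $R$ be the range of $F_2$ when group 1 reports $L(h,i,e)$. Let $\gamma$ be the probability that $R$ contains no location of a cluster other than $C_h$. Except with probability $1/K$, this report puts $F_1$ at $q_h$. In that case the max cost is at least $3$, and $q_h\notin R$.

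- In the first family, group 2's dictator is at $u_h$ except with probability $1/K$. If $q_h\notin R$ and $R$ meets another cluster, she picks a location in another cluster. The expected max cost is at least $5-2\gamma-O(1/K)$.
- In the second family, group 2's dictator is at $a_h$ except with probability $1/K$. Her choice is then independent of $i$, so it is $b_{hi}$ with probability at most $1/K$. The expected max cost is at least $3-O(1/K)$.
- In the third family, the max cost is at least $7$ whenever $q_h\notin R$ and $R$ meets no other cluster. The expected max cost is at least $3+4\gamma-O(1/K)$.

The weighted average is at least
$$\tfrac25(5-2\gamma)+\tfrac25\cdot3+\tfrac15(3+4\gamma)-O(1/K)=\tfrac{19}5-O(1/K).$$
The distribution does not depend on the sampled mechanism. Averaging over the lottery and letting $K\to\infty$ proves the theorem. ∎

### 3.2 An Upper Bound of 3.751

Each group $j$ will offer the other group a *menu* $R_j\subseteq C$. The menu depends on the following quantities, all computed from the reports of $N_j$.

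Let $r_j=\min_{c\ne t_j}f_j(c)$, and let $b_j^*\neq t_j$ be the first minimizer in the fixed order. Let $B_j$ consist of $b_j^*$ and all candidates other than $t_j$ that $i_j$ ranks above $b_j^*$. Call $k_j=|B_j|$ the *depth* of the group, and put $S_j=B_j\cup\{t_j\}$. We have $s_j\in B_j$ and $m_j\le r_j$. Moreover,
$$d(i_j,b)\le r_j\quad\text{and}\quad d(t_j,b)\le m_j+r_j\qquad\text{for all } b\in B_j.\tag{2}$$
Group $j$ is *rigid* if $r_j>\frac65m_j$, and *flexible* otherwise. A rigid group has $f_j(t_j)=m_j$. For $k\ge2$, define
$$\mu(k)=\frac{2-2^{-k}}{8(1-2^{-k})}\in\Big(\frac14,\frac7{24}\Big].$$

**Mechanism 1: Mutual-Guard.** Draw $U\in[0,1]$, $\lambda\in[1,6/5]$ and $J\in\{1,2\}$ uniformly. Give each candidate $c$ a uniform *colour* $\chi(c)\in\{1,2\}$, and *mark* it with probability $2/5$. All draws are independent.

1. *Serial mode* ($U>3/10$). Set $R_{3-J}=C$ and $R_J=C\setminus\{t_J\}$. If group $J$ is rigid, let
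$$T_J=\{c\ne t_J: d(t_J,c)\le 2.1\,m_J\}.$$
Provided $T_J$ has an unmarked location, remove all marked locations of $T_J$ from $R_J$. We call this *thinning*.

2. *Colour mode* ($U\le3/10$). Group $j$ *guards* if
$$k_j\ge2,\qquad U\le\mu(k_j),\qquad r_j\le\lambda m_j,\qquad \chi(t_j)=j,$$
and $B_j$ contains a location of colour $3-j$. In that case, with $\rho_j=(1+3\lambda)m_j$, it offers
$$R_j=\big\{c:\chi(c)=3-j,\ d(t_j,c)\notin(m_j+r_j,\rho_j]\big\}\ \cup\ \big\{c:d(i_j,c)>m_j+2\rho_j\big\}.$$
A group that does not guard offers $C\setminus\{t_j\}$ if $\chi(t_j)=j$, and $C$ otherwise.

3. Place each $F_j$ at the favourite location $w_j$ of $i_j$ in $R_{3-j}$.

Only flexible groups guard, and only rigid groups thin. A guard's menu omits $t_j$. By (2), it contains every location of $B_j$ of colour $3-j$. The colours keep two guards from colliding, but they prevent guarding when all of $B_j$ has the wrong colour. Thinning recovers almost all of the resulting loss.

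**Theorem 3.2.** *Mutual-Guard always returns distinct locations and is universally strategyproof.*

*Proof.* Fix the random draws. No agent of $N_j$ affects $R_{3-j}$. Within this menu, $i_j$ gets her favourite location, and the other agents of $N_j$ have no influence on $w_j$. This proves strategyproofness.

In the serial mode, $w_J=t_J\notin R_J$, so the locations differ. Consider the colour mode.

Suppose first that $t_j\in R_{3-j}$ for some $j$, so that $w_j=t_j$. A collision requires $t_j\in R_j$, hence $R_j=C$ and $\chi(t_j)=3-j$. It then also requires $t_{3-j}=w_{3-j}=t_j$. But in that case $R_{3-j}$ omits $t_j$, a contradiction.

Otherwise neither menu is $C$. Then $\chi(t_j)=j$ for both $j$, the first choices differ, and both groups guard. Since $t_{3-j}$ has colour $3-j$ but is not in $R_j$, the distance $D=d(t_1,t_2)$ lies in $(m_j+r_j,\rho_j]$ for both $j$. The menu $R_{3-j}$ contains a location of $B_{3-j}$, which is within $D$ of $t_{3-j}$. Therefore
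$$d(i_j,w_j)\le m_j+2D\le m_j+2\rho_j\qquad\text{for both }j.$$
If $w_1=w_2=c$ and $\chi(c)=j$, this inequality shows that $c\notin R_j$. That contradicts $w_{3-j}\in R_j$. ∎

We turn to the approximation ratio. If $\mathrm{OPT}=0$, the first choices differ, both groups are rigid and nothing is thinned, so the output is optimal. We may thus scale distances so that $\mathrm{OPT}=1$. In particular, $m_j\le 1$, and a flexible group has $r_j\le 6/5$.

For a flexible group with $k_j\ge2$, let $G_j$ be the event that $U\le\mu(k_j)$, that $\chi(t_j)=j$, and that $B_j$ contains colour $3-j$. The group guards exactly when $G_j$ occurs and $\lambda\ge r_j/m_j$. We have
$$\Pr[G_j]=\alpha(k_j),\qquad\text{where }\ \alpha(k)=\frac18-\frac{2^{-k}}{16}.\tag{3}$$

**Lemma 3.3.** *If $t_1=t_2$, then $\mathbb E[\mathrm{MC}]\le3.751$.*

*Proof.* Let $t$ be the common first choice. Exactly one group *wins* $t$: group $J$ in the serial mode, and group $\chi(t)$ in the colour mode. Each wins with probability $1/2$, independently of $U$. Conditional on winning, a group guards with probability at most $1/4$. It removes any given location by thinning with probability at most $\frac7{10}\cdot\frac25=0.28$.

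If group $j$ wins, its cost is at most $3m_j$. By (1) and (2), the cost of the other group $l$ is at most

- $2m_l+r_l$, if $R_j$ meets $B_l$;
- $3m_l+m_j+r_j$, if nothing is removed by thinning;
- $3m_l+2.1m_j$, if something is removed by thinning.

Since $o_1\ne o_2$, we may assume $o_1\ne t$. Then $r_1\le1$. Write $m=m_1$ and $k=k_1$. If group 1 is rigid, then $m<5/6$, so $2.1m\le m+1$. Consequently, whenever group 1 wins, group 2 has cost at most $3m_2+m+1\le5$.

**Case 1: group 2 is flexible.** If group 2 wins, the max cost is at most $3$ unless it guards, and at most $5.2$ if it does. The conditional expectation is at most $3.55$.

If group 1 wins, the max cost is at most $3.2$ unless $s_2\notin R_1$. This has conditional probability at most $0.28$. The conditional expectation is at most $3.2+0.28\cdot1.8<15/4$.

**Case 2: group 2 is rigid.** Now $f_2(t)=m_2\le1$.

Suppose group 2 wins. The max cost is at most $2m+1$ if $R_2$ meets $B_1$, which always holds when $B_1\not\subseteq T_2$. When $B_1\subseteq T_2$, consider two disjoint events.

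- With conditional probability $\frac7{10}(\frac25)^{k-1}\frac35$, the mode is serial and $b_1^*$ is the only unmarked location of $B_1$. Then $w_1=b_1^*$ and $\mathrm{MC}\le1$.
- With conditional probability at most $\frac7{10}(\frac25)^k$, all of $B_1$ is removed. Then $\mathrm{MC}\le3m+2.1$.

It follows that
$$\mathbb E[\mathrm{MC}\mid\text{group 2 wins}]\le2m+1-2g,\qquad 
g=\begin{cases}(2/5)^k(0.7m-0.385)&\text{if }B_1\subseteq T_2,\\0&\text{otherwise.}\end{cases}$$
When group 1 wins, $\mathrm{MC}\le4+m$. Hence $\mathbb E[\mathrm{MC}]\le(5+3m)/2-g$.

If $0.55\le m\le5/6$, then $g\ge0$ and this is at most $15/4$. If $m<0.55$, it is at most $3.325+0.154<15/4$.

Next let $m>5/6$ and $k=1$. When group 2 wins, the max cost is at most $1$ unless $s_1$ is removed, and at most $5.1$ otherwise. So $\mathbb E[\mathrm{MC}]\le(5+1+0.28\cdot4.1)/2<15/4$.

It remains to treat $m>5/6$ and $k\ge2$. Here group 1 is flexible and $g\ge0$. Suppose that $G_1$ occurs and $\lambda m\ge1$, so group 1 wins and guards. Its menu contains a location within $m+r_1$ of $t$, and therefore
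$$d(t,w_2)\le2m_2+m+r_1\le3+m\le\rho_1.$$
The definition of $R_1$ now forces $d(t,w_2)\le m+r_1$. Since $f_2(t)\le1$ and $f_1(t)\le 3m$, we obtain $\mathrm{MC}\le2+m$. This event has probability
$$p=\alpha(k)(6-5/m),\qquad\text{and}\qquad \alpha(k)(6m-5)\le p\le 1/8.$$

Put $\theta=\max\{m_2,20/21\}$. In all other outcomes won by group 1, we have $\mathrm{MC}\le3\theta+m+1$. Using (3),
$$\begin{aligned}
\mathbb E[\mathrm{MC}]&\le\frac{5+3m}2-2p-3(1-\theta)\Big(\frac12-p\Big)-g\\
&\le\frac{15}4+\frac{2^{-k}}8(6m-5)-\frac98(1-\theta)-g .
\end{aligned}$$
If $m_2\le20/21$, then $\frac98(1-\theta)=3/56>1/32$, and the bound is below $15/4$.

Otherwise $2.1m_2>2\ge m+r_1$, so $B_1\subseteq T_2$. Since $0.7m-0.385\ge0.315(6m-5)$ for $m\le1$,
$$\mathbb E[\mathrm{MC}]\le\frac{15}4+\Big[\frac{2^{-k}}8-0.315\Big(\frac25\Big)^k\Big]_+.$$
The last term is zero for $k\le4$, less than $0.0007$ for $k\in\{5,6\}$, and at most $2^{-10}$ for $k\ge7$. ∎

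For the rest of the analysis, $t_1\ne t_2$ and $D=d(t_1,t_2)$. Define the *excess* caused by menu $R_j$ as
$$e_j=[\,d(i_{3-j},w_{3-j})-1\,]_+.$$
By (1), $\mathrm{MC}\le3+\max\{e_1,e_2\}$. We will use three observations.

- **(E1)** If $t_{3-j}\in R_j$, then $e_j=0$. In general, $e_j\le d(t_{3-j},c)$ for every $c\in R_j$.
- **(E2)** If group $3-j$ is flexible and $R_j$ meets $S_{3-j}$, then $e_j\le[r_{3-j}-1]_+\le1/5$.
- **(E3)** If group $j$ guards, then $\lambda\ge r_j$, and $R_j$ contains every location of colour $3-j$ farther than $1+3\lambda$ from $t_j$. Furthermore, $e_j\le D+1+r_j\le D+2.2$ and $e_j\le11.4$.

For the last bound, $e_j>0$ requires $d(i_j,t_{3-j})\le m_j+2\rho_j\le10.2$, and $R_j$ contains a location within $r_j\le1.2$ of $i_j$.

**Lemma 3.4.** *If $t_1\neq t_2$ and group $j$ is flexible, then $\mathbb E[e_j]\le3/4$.*

*Proof.* The excess is zero unless group $j$ guards, so assume $k_j\ge2$. Let $x=d(i_j,t_{3-j})$. If $x>2+3\lambda$, then $t_{3-j}\notin S_j$, and by (E3) a positive excess requires $\chi(t_{3-j})=j$. This colour is independent of $G_j$. So if $x>5.6$, we get $\mathbb E[e_j]\le11.4/16<3/4$.

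Otherwise let $\varepsilon=\max\{0,r_j-1,(x-5)/3\}\le1/5$. Then $e_j\le x+r_j\le6+4\varepsilon$. With probability $5\varepsilon$ we have $\lambda<1+\varepsilon$. In that event, either group $j$ does not guard or $x>2+3\lambda$. Thus
$$\mathbb E[e_j]\le\tfrac18(6+4\varepsilon)\big(1-\tfrac52\varepsilon\big)\le\tfrac34.\qquad∎$$

The next lemma shows that two possible guards satisfy the same bound as one.

**Lemma 3.5.** *If $t_1\neq t_2$ and both groups are flexible with depth at least $2$, then $\mathbb E[\max\{e_1,e_2\}]\le3/4$.*

*Proof.* Each $e_j$ vanishes outside $G_j$. If $S_1$ and $S_2$ intersect, then $d(i_1,i_2)\le2.4$. Each $e_j$ is then at most $2.4+1.2-1=2.6$, and the expectation is at most $5.2/8$. We may therefore assume that $S_1$ and $S_2$ are disjoint, so their colours are independent.

Let $H$ be the event that $U\le\mu(k_1)$ and $\chi(t_1)=1$. Then
$$\Pr[G_2\cap H]=\tfrac14\min\{\mu(k_1),\mu(k_2)\}(1-2^{-k_2})\in\Big[\frac{1-2^{-k_2}}{16},\frac1{16}\Big].$$
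By (3), $\Pr[G_2\setminus H]\le1/16$. Within $H$, the event $G_1$ fails only if all of $B_1$ has colour 1. Hence
$$\Pr[G_1\cup G_2]\le\alpha(k_1)+\frac1{16}+\frac{2^{-k_1}}{16}=\frac3{16}.\tag{4}$$
If some location of $B_1$ has colour 2, then $G_1$ occurs exactly when $H$ does. So for every non-empty $A\subseteq B_1$,
$$\Pr[G_2\setminus G_1\text{ occurs and all of }A\text{ has colour }2]\le\frac{2^{-|A|}}{16}.\tag{5}$$

Call $c\in S_j$ *remote* if $d(c,t_{3-j})>4.6$, and let $\nu_j$ count the remote locations of $S_j$. Note that $1+3\lambda\le4.6$ always holds. Up to symmetry, there are three cases.

**Case 1: $\nu_1=\nu_2=0$.** Define $\varepsilon\in[0,1/5]$ by
$$4+3\varepsilon=\max\Big\{4,\ \max_j\max_{c\in S_j}d(c,t_{3-j})\Big\}.$$
Both excesses are at most $4+3\varepsilon$. For each $\lambda\ge1+\varepsilon$, inequality (4) bounds the conditional expectation by $\frac6{32}(4+3\varepsilon)$.

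For $\lambda<1+\varepsilon$, we may assume that some $c\in S_1$ has $d(c,t_2)=4+3\varepsilon>1+3\lambda$. We claim that the conditional expectation is at most $\frac5{32}(4+3\varepsilon)+\frac\varepsilon{16}$.

- If $r_1>1+\varepsilon$, then group 1 does not guard. A positive excess has probability at most $1/8$.
- If $c=t_1$, then $D>1+3\lambda$. For each $j$, a positive $e_j$ requires $G_j$ and $\chi(t_{3-j})=j$. The total probability is again at most $1/8$.
- Otherwise $c\in B_1$ and $r_1\le1+\varepsilon$. By (5), the union of $G_1$ and $G_2\cap\{\chi(c)=2\}$ has probability at most $5/32$. The event $G_2\cap\{\chi(c)=1\}$ has probability at most $1/16$, and on it $e_2\le\varepsilon$ by (E2) and (E3).

This proves the claim. Averaging over $\lambda$ gives
$$\frac{(4+3\varepsilon)(6-5\varepsilon)}{32}+\frac{5\varepsilon^2}{16}=\frac{24-2\varepsilon-5\varepsilon^2}{32}\le\frac34.$$

**Case 2: $\nu_1\ge1$ and $\nu_2=0$.** Here $D\le4.6$, so the set $A$ of remote locations lies in $B_1$. Write $k=k_1$ and $x=2^{-|A|}\in[2^{-k},1/2]$. Let
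$$\varepsilon=\max\Big\{0,\ r_1-1,\ \tfrac13\big(\max_{c\in S_2}d(c,t_1)-4\big)\Big\}\le\tfrac15 .$$
The observations (E1)–(E3) give the following bounds.

- We have $e_1\le6+4\varepsilon$. Moreover, $e_1\le4.6$ unless all of $B_1\setminus A$ has colour 1.
- We have $e_2\le4+3\varepsilon\le4.6$. Moreover, $e_2\le\varepsilon$ unless all of $A$ has colour 2.

The probability that $G_1$ occurs and all of $B_1\setminus A$ has colour 1 is
$$y(x)=\tfrac12\mu(k)\,2^{-k}(1/x-1)\le\alpha(k).$$
Together with (5), this bounds the expectation conditional on any $\lambda$ by
$$4.6\,\alpha(k)+(1.4+4\varepsilon)y(x)+(4+3\varepsilon)\frac x{16}+\frac\varepsilon8\le h(x)+\frac{23}{32}\varepsilon,$$
where $h(x)=4.6\,\alpha(k)+1.4\,y(x)+x/4$. The function $h$ is convex, and
$$h(2^{-k})=\tfrac34-\tfrac18 2^{-k}\le\tfrac34,\qquad h(\tfrac12)=0.7+2^{-k}\big(0.7\mu(k)-0.2875\big)\le0.7.$$

For $\lambda<1+\varepsilon$ we use a different bound. Either group 1 does not guard, or some $c\in S_2$ is farther than $1+3\lambda$ from $t_1$. In the latter case, $e_1\le1/5$ whenever $\chi(c)=2$. So the conditional expectations of $e_1$ and $e_2$ are at most $(3.1+2\varepsilon)/8$ and $((4+3\varepsilon)x+\varepsilon)/8$, respectively. Overall, the expectation is at most
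$$\Psi(x)=(1-5\varepsilon)\Big(h(x)+\frac{23}{32}\varepsilon\Big)+\frac{5\varepsilon}8\big(3.1+3\varepsilon+(4+3\varepsilon)x\big).$$
Since $\Psi$ is convex, it suffices to check the two endpoints. Using $2^{-k}\le1/4$,
$$\Psi(2^{-k})\le\frac34-\frac{15}{32}\varepsilon-\frac54\varepsilon^2,\qquad 
\Psi\Big(\frac12\Big)\le0.7+\frac{13}{32}\varepsilon-\frac{25}{32}\varepsilon^2.$$
The first expression is at most $3/4$. The second increases on $[0,1/5]$ and equals $3/4$ at $\varepsilon=1/5$.

**Case 3: $\nu_1,\nu_2\ge1$.** On $G_j$, let $Z_j$ be the minimum of $11.4$ and the distances from $t_{3-j}$ to the locations of $B_j$ of colour $3-j$. Then $e_j\le Z_j$. Put $L_j=\mathbb E[Z_j\mid G_j]$.

By (E2) and (E3), $e_j\le1/5$ unless every remote location of $S_{3-j}$ has colour $j$. These colours are independent of $G_j$ and $Z_j$. Therefore
$$\mathbb E[e_1+e_2]\le\frac{0.4+\Sigma}8,\qquad \Sigma=2^{-\nu_2}(L_1-0.2)+2^{-\nu_1}(L_2-0.2).$$
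We show that $\Sigma\le5.6$. If $\nu_1,\nu_2\ge2$, this follows from $L_j\le11.4$. Otherwise, assume $\nu_2=1$.

- Suppose $D>4.6$. Then $t_2$ is the only remote location of $S_2$. Thus $L_2\le4.6$, and $D\le4.6+2.2$ gives $L_1\le9$. If $\nu_1\ge2$, then $\Sigma\le4.4+1.1$. If $\nu_1=1$, then also $L_1\le4.6$, so $\Sigma\le4.4$.
- Suppose $D\le4.6$. Then $Z_j\le6.8$ for both $j$. If $\nu_1\ge2$, then $\Sigma\le3.3+1.65$. If $\nu_1=1$, each $B_j$ has exactly one remote location. Given $G_j$, it is the only location of $B_j$ of colour $3-j$ with probability $1/(2^{k_j}-1)\le1/3$. Hence $L_j\le4.6+2.2/3<5.4$ and $\Sigma<5.2$.

In every case, $\mathbb E[e_1+e_2]\le6/8$. ∎

**Lemma 3.6.** *If $t_1\ne t_2$, then $\mathbb E[\mathrm{MC}]\le15/4$.*

*Proof.* If both groups are flexible, apply Lemma 3.5. If one of them has depth $1$, it causes no excess, and Lemma 3.4 applies instead.

A rigid group $j$ causes excess only by thinning away $t_{3-j}$. In that case $D\le2.1$, and $e_j\le4.2$ because another location of $T_j$ remains available. If both groups are rigid, the max cost is $1$ when both get their first choices. Thus $\mathbb E[\mathrm{MC}]\le1+0.28\cdot6.2<3$.

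Finally, let group 1 be flexible and group 2 rigid. If $D>2.1$, then $e_2=0$ and Lemma 3.4 applies. If $k_1=1$, then $e_1=0$ and $\mathbb E[e_2]\le0.35\cdot0.4\cdot4.2<3/4$.

Otherwise, $D\le 2.1$ and $|S_1|\ge3$. By (E2), $e_2>1/5$ requires all of $S_1$ to be marked. Using (E3) for $e_1$, we obtain
$$\mathbb E[e_1+e_2]\le\frac{2.1+2.2}8+0.35\big(0.4\cdot0.2+0.4^3\cdot4.2\big)<\frac34.\qquad∎$$

Lemmas 3.3 and 3.6 give the upper bound.

**Theorem 3.7.** *On general metric spaces, Mutual-Guard has max cost ratio at most $3.751$.*

Combining our bounds with those of [8] yields the following.

**Corollary 3.8.** *On general metric spaces, the optimal max cost ratio is exactly $19/5$ for lotteries over serial strategyproof mechanisms. For all universally strategyproof mechanisms, it lies in $[3.75,\,3.751]$.*

## 4 Truthful-in-Expectation Mechanisms

We now let each group offer a menu of lotteries. A representative can increase her chance of getting the contested site by also accepting some chance of the other representative's second choice.

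Let $\eta\approx0.18668$ be the root in $(0,1)$ of $\eta(1+\ln(1/\eta))=1/2$. For $z\in[0,1]$, define
$$\sigma(z)=\min\{1,\eta/z\},\qquad \pi(z)=\eta\ln\frac1{\sigma(z)},\qquad \Phi(z)=\pi(z)+z\sigma(z),$$
with $\sigma(0)=1$. The function $\Phi$ equals $z$ on $[0,\eta]$ and $\eta(1+\ln(z/\eta))$ on $[\eta,1]$. It is concave, its derivative is $\sigma$, and $\Phi(1)=1/2$. Its tangent lines therefore give
$$\pi(z)+v\sigma(z)\ge\Phi(v)\qquad\text{for all }v,z\in[0,1].\tag{6}$$
Taking $v=1$ shows that $\pi+\sigma\ge1/2$. Also $\pi+\sigma\le1$, because $x+\eta\ln(1/x)$ increases on $[\eta,1]$. Finally, $\pi<1/2$.

Group $j$ offers two types of lotteries, written as convex combinations of locations.

- **Type I:** $\frac12t_j+\frac12c$, for every $c\ne t_j$ with $d(t_j,c)\le d(t_j,s_j)$.
- **Type II:** $(1-\pi(z)-\sigma(z))\,t_j+\pi(z)\,s_j+\sigma(z)\,c$, for every $c\ne t_j$ and $z\in[0,1]$.

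Every lottery in this menu gives $t_j$ probability at most $1/2$. Every other location is available with certainty, by taking $z=0$.

**Mechanism 2: Lottery-Exchange.**

1. If $t_1\ne t_2$, return $(t_1,t_2)$.
2. Otherwise, let $t=t_1=t_2$, and name the groups so that $d(t,s_1)\le d(t,s_2)$. Give $F_1$ the lottery $\frac12t+\frac12s_1$.
3. If $d(t,s_1)=d(t,s_2)$, give $F_2$ the lottery $\frac12t+\frac12s_2$.
4. If $d(t,s_1)<d(t,s_2)$, define $\gamma\geq0$ and $v\in[0,1]$ by
$$\gamma=d(i_2,s_1)-d(i_2,t),\qquad v\gamma=d(i_2,s_2)-d(i_2,t),$$
with $v=1$ if $\gamma=0$. In group 1's menu, compare the best Type I lottery for $i_2$ with the Type II lottery having $c=s_2$ and $z=v$. Give $F_2$ the one with smaller expected distance from $i_2$, breaking ties in favour of Type I.
5. Sample a pair of distinct locations with these two marginal distributions.

**Theorem 4.1.** *Lottery-Exchange is well defined and truthful in expectation.*

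*Proof.* By the Birkhoff–von Neumann theorem [10], step 5 is possible if the two marginals sum to at most $1$ at every location. This is immediate when both lotteries are of Type I. If $F_2$ receives the Type II lottery, then $s_2\ne s_1$. That lottery puts at most $1/2$ on each of $t$ and $s_1$, and $F_1$ puts nothing on $s_2$. So the condition holds.

We next show that each representative receives a best lottery from the other group's menu.

- In step 1, she gets her first choice with certainty.
- In steps 2 and 3, she gets her first two choices with equal probability. This lottery is in the menu, and it is best among all lotteries that put at most $1/2$ on $t$.
- In step 4, the best choice of $c$ for Type II is $s_2$. The expected distance is then $d(i_2,t)+\gamma(\pi(z)+v\sigma(z))$, which is minimized at $z=v$ by (6).

A representative cannot change the menu offered to her, and her expected cost depends only on the marginal of her own facility. All other reports are ignored. ∎

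**Theorem 4.2.** *On general metric spaces, Lottery-Exchange has max cost ratio at most $3+2\eta<3.374$.*

*Proof.* If $t_1\ne t_2$, inequality (1) gives ratio $3$. Otherwise $\mathrm{OPT}>0$, and we scale so that $\mathrm{OPT}=1$.

Some group $h$ has $o_h\ne t$, and hence $d(i_h,s_h)\le1$. It follows that
$$d(t,s_1)\le d(t,s_h)\le2.$$
We have $f_j(t)\le3$ for both groups. We also have $f_1(s_1)\le3$. Indeed, if $o_1=t$, then $f_1(s_1)\le1+d(t,s_1)$. If $o_1\neq t$, then $d(i_1,s_1)\le1$ and (1) applies. The same argument covers group 2 in step 3.

In step 4, it therefore suffices to prove that $\mathbb E\big[[f_2(w_2)-3]_+\big]\le2\eta$. Note that $\gamma\le d(t,s_1)\le2$.

**Case 1: $o_2=t$.** Every location within distance $2$ of $t$ has $f_2\le3$. The only other possible outcome is $s_2$, under the Type II lottery. It has probability $\sigma(v)$, and (1) gives $f_2(s_2)\le3+v\gamma$. The expected excess is at most $\gamma v\sigma(v)\le2\eta$.

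**Case 2: $o_2\ne t$.** Now $d(i_2,s_2)\le1$. By (1), $f_2(w_2)-3\le Y$, where
$$Y=d(i_2,w_2)-d(i_2,s_2).$$
The chosen lottery is at least as good for $i_2$ as the Type II lottery, so $\mathbb E[Y]\le\gamma(\Phi(v)-v)$. The variable $Y$ is non-negative except at $t$. There it equals $-v\gamma$, and $t$ has probability at most $1/2$. Applying (6) with $z=2\eta$, for which $\sigma(z)=1/2$, we get
$$\mathbb E\big[[Y]_+\big]\le\gamma\Big(\Phi(v)-\frac v2\Big)\le\gamma\,\pi(2\eta)=\gamma\eta\ln2<2\eta.\qquad∎$$

**Corollary 4.3.** *For the max cost on general metric spaces, the optimal truthful-in-expectation ratio is smaller than the optimal universally strategyproof ratio by more than $3/8$.*

## 5 Conclusion

For the max cost in general metric spaces, the bound of $19/5$ cannot be improved by lotteries over serial strategyproof mechanisms. Allowing both groups to restrict each other brings universal strategyproofness within $0.001$ of its lower bound. Truthfulness in expectation goes well below that bound.

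We have not determined whether the universally strategyproof optimum is exactly $15/4$. Our analysis exceeds this value in only one situation: the first choices coincide, one group is rigid, and the other is flexible with depth at least five. The optimal truthful-in-expectation ratio also remains open.
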